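# How Many Labels Are Required for Adversarial Robustness When Unlabeled Data Is Uncurated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can replace most of the labels used in adversarial training. The existing distribution-free characterization of this effect assumes that a perfectly robust classifier exists and that the unlabeled data follows the test distribution. We remove both assumptions, for every binary hypothesis class on a countable input space and every family of perturbation sets. The number of labels is then governed by a new parameter, the *mesh dimension* MD.

Suppose that a fraction $\alpha$ of the unlabeled data is relevant, the rest is arbitrary, and the best adversarial risk in the class is at most $\eta$. The learner may use any finite number of unlabeled examples fixed in advance. For small $\varepsilon$, $\mathrm{MD}\ge2$ and $\alpha\le1-16\varepsilon$, we show that reaching excess adversarial risk $\varepsilon$ takes $\mathrm{MD}\cdot(\eta+\varepsilon)/\varepsilon^2$ labels, up to a factor $O(\log^2\frac1{\alpha\varepsilon})$. For curated data and $\eta\ge64\varepsilon$, the label count is again linear in MD, with a remaining gap in its dependence on $\varepsilon$.

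MD equals the robust shattering dimension when the robust loss class has finite VC dimension. In general it can be arbitrarily larger, and then no finite unlabeled sample is as useful as knowing the unlabeled distribution. Our results are information-theoretic, and the general learner may need a very large unlabeled sample.

## 1 Introduction

Learning a classifier that withstands adversarial perturbations can take far more data than learning an accurate one [2]. Uesato et al. [1] asked whether this additional data has to be labeled. In a Gaussian model, they proved that one label suffices and that unlabeled examples can do the remaining work. Their strongest experimental result went beyond that theorem in two ways. It used web images that no human had filtered, and it concerned a task on which even the best models have large adversarial risk.

Attias, Hanneke and Mansour [6] gave a distribution-free answer when neither difficulty is present. If some hypothesis has zero adversarial risk and the unlabeled data has the correct marginal, the number of labels is governed by a parameter $\mathrm{VC}_N$ that can be much smaller than the supervised sample complexity. If the optimal risk is $\eta>0$, their method guarantees $3\eta+\varepsilon$. For reaching $\eta+\varepsilon$, they give a lower bound in terms of the robust shattering dimension RS. To our knowledge, the best general upper bound for this goal was the supervised one, and no characterization was available for uncurated data.

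The obstacle is that a pseudo-label does not say whether a point matters. Suppose two unlabeled points have opposite pseudo-labels and a common perturbation. A classifier must give up one of them, and only labels can reveal which one is irrelevant or noisy. The parameter RS counts the independent choices of this kind.

We find that there is a second kind of choice. Two groups of points may contain no such conflicting pair, and yet no finite sample shows how to be robust on both groups. The mesh dimension counts both kinds of choice, and we prove that nothing else costs labels, up to logarithmic factors.

**Contributions.** Throughout, labels are binary, the input space is countable, and computation is unrestricted.

**(i)** In Section 3, we determine the label complexity of robust learning from uncurated data, up to a squared logarithm, for every class with $\mathrm{MD}\ge2$ and every family of perturbation sets. An irrelevant fraction of $16\varepsilon$ already forces the full cost, while diluting the data further adds only polylogarithmic factors. For curated data with $\eta\ge64\varepsilon$, our bounds are both linear in MD but differ by a further factor $\eta/\varepsilon$.

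**(ii)** In Section 4.1, we treat classes whose robust loss has finite VC dimension $D$. Here $\mathrm{MD}=\mathrm{RS}$, and $\tilde O(D/(\alpha\varepsilon))$ unlabeled examples suffice.

**(iii)** In Section 4.2, we construct classes on the line with $\mathrm{RS}\le1$ and MD arbitrarily large. Hence RS does not characterize the label complexity of agnostic semi-supervised robust learning. We also show that MD can be arbitrarily smaller than the supervised sample complexity.

## 2 Related Work

**Adversarial robustness.** Montasser, Hanneke and Srebro proved that VC classes are robustly learnable and introduced RS [7]. They later characterized supervised robust learning through a global one-inclusion graph [8]. Montasser [9] and Hanneke and Shaeiri [10] recently obtained supervised bounds linear in the VC dimension. Our bound can be arbitrarily smaller than the optimal supervised one, and hence than all of these.

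**Semi-supervised learning for adversarial robustness.** The use of unlabeled data was proposed concurrently in [1, 3, 4, 5]. Irrelevant and out-of-domain data have been analyzed in specific distributional models [3, 13]. Ashtiani, Pathak and Urner give guarantees under additional assumptions or with a tolerance in the perturbation size [11, 12]. The closest work is [6], whose model is our case $\alpha=1$, except that we measure excess risk in expectation. The distinction between a finite unlabeled budget and unlimited access also appears in non-robust learning [14] and in active learning [15].

**Techniques.** Building a list from unlabeled data and selecting from it with labels follows Benedek and Itai [16] and Hopkins et al. [17]. Meshes combine the graph of [8] with the pseudo-cubes of multiclass learning [18], and our examples rest on a theorem of Brukhim et al. [19]. Lemma 4 adapts the minimax argument for sample compression of Moran and Yehudayoff [22].

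Lemma 5 is a container statement in the sense of Kleitman and Winston [23]. Its proof uses the duality between robust classification and matching [24, 25], boosting [26], and prediction for partial concept classes [20, 21].

## 3 Robust Learning from Uncurated Data

**Notation.** Inputs lie in a countable set $\mathcal X$, which avoids questions of measurability. Each $x$ has a perturbation set $N(x)\ni x$ inside an arbitrary set $\mathcal Z\supseteq\mathcal X$. A classifier is a map $f:\mathcal Z\to\{\pm1\}$, and $\mathcal H$ is a nonempty class of classifiers. An *example* is a pair $(x,y)\in\mathcal X\times\{\pm1\}$. The set of examples on which $f$ is robustly correct is
$$I_f=\{(x,y): f(z)=y\text{ for all }z\in N(x)\}.$$

Two examples *conflict* if their labels differ and their perturbation sets intersect. A set of examples is contained in some $I_f$ exactly when it has no conflicting pair. The robust shattering dimension RS is the largest $k$ for which there are conflicting pairs $(v_j^+,v_j^-)_{j\le k}$ such that every $\sigma\in\{\pm1\}^k$ has some $h\in\mathcal H$ with $v_1^{\sigma_1},\dots,v_k^{\sigma_k}\in I_h$. The letters $c,C$ denote positive universal constants.

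**Evaluation of adversarial robustness.** For a distribution $P$ on examples, the adversarial risk is $\mathcal L_{adv}(f)=1-P(I_f)$. We write $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathcal L_{adv}(h)$.

### 3.1 The algorithm

**Motivation.** Fixed-target training [1] uses the labels first and the unlabeled data second. We reverse the order. The unlabeled data reveals which choices have to be made, and the labels are spent on making them.

**Stage 1: Build a list without labels.** From $m$ unlabeled points we form a finite pool of classifiers, each described by a number of sample points that grows only logarithmically in $m$. A classifier *covers* $h$ if it is robustly correct on almost all of the part of $I_h$ that lies over the sample. We solve a zero-sum game to find a distribution on the pool that covers every $h\in\mathcal H$ with non-negligible probability. The list consists of independent draws from this distribution.

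**Stage 2: Select with labels.** We return the member of the list with the smallest adversarial error on the labeled sample.

The number of labels is logarithmic in the length of the list. The main task is therefore to bound this length in terms of MD, $\alpha$ and $\varepsilon$ alone.

### 3.2 Theoretical model

**Definition 1 (Uncurated model).** The learner receives $n$ examples from $P$ and $m$ unlabeled points from $Q$, all independent. The pair $(P,Q)$ is *admissible* if $\mathrm{OPT}\le\eta$ and
$$Q=\alpha P_X+(1-\alpha)Q'$$
for some distribution $Q'$, where $P_X$ is the marginal of $P$.

Let $n^*(\varepsilon,\eta,\alpha)$ be the least $n$ for which there are a finite $m$ and a learner satisfying $\mathbb E\,\mathcal L_{adv}(\hat f)\le\mathrm{OPT}+\varepsilon$ on every admissible pair. The learner knows $\mathcal H,N,\varepsilon,\eta,\alpha$. It may be randomized and may output any classifier.

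**Definition 2 (Mesh dimension).** A $k\times w$ array of examples is *shattered* if, for every $\sigma\in\{\pm1\}^k$, some $h\in\mathcal H$ is robustly correct on all entries whose label equals the sign $\sigma_j$ of their row.

Given a multiset of arrays, a *slot* is a pair $(W,p)$ of a member and a position. Slots $(W,p)$ and $(W',p)$ are *adjacent* if $W$ and $W'$ agree outside $p$ and their entries at $p$ conflict.

A *$(k,w)$-mesh* is a finite nonempty multiset of shattered $k\times w$ arrays in which some matching of adjacent slots covers at least a $1-1/w$ fraction of all slots. The *mesh dimension* is
$$\mathrm{MD}=\sup\{k\ge1:\text{ a }(k,w)\text{-mesh exists for every }w\ge1\},$$
with $\sup\emptyset=0$.

Given $k$ robustly shattered pairs, the arrays whose $j$-th row is filled from the $j$-th pair form a mesh. Thus $\mathrm{RS}\le\mathrm{MD}$. In a general mesh, an array need not contain any conflict. However, an entry that has not been sampled could equally well be its conflicting partner, so each row behaves like a single conflicting pair.

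**Theorem 1.** *Let $0<\varepsilon\le1/64$, $0\le\eta\le1$ and $0<\alpha\le1$. For every $\mathcal H$ and $N$,*
$$n^*(\varepsilon,\eta,\alpha)\le C\,(\mathrm{MD}+1)\,\frac{\eta+\varepsilon}{\varepsilon^2}\,\log^2\frac1{\alpha\varepsilon}.\tag{1}$$
*If $\alpha\le1-16\varepsilon$, then*
$$n^*(\varepsilon,\eta,\alpha)\ge c\,(\mathrm{MD}-1)\,\frac{\eta+\varepsilon}{\varepsilon^2}.\tag{2}$$
*If $\eta\ge64\varepsilon$, then for every $\alpha$, including $\alpha=1$,*
$$n^*(\varepsilon,\eta,\alpha)\ge c\,(\mathrm{MD}-1)/\varepsilon.\tag{3}$$

The proof is in Appendices A and B, where (1) is also given with high probability. The unlabeled sample used for (1) is polynomial in the least $w$ for which no $(\mathrm{MD}+1,w)$-mesh exists. It is doubly exponential in $(\mathrm{MD}+1)\log^2\frac1{\alpha\varepsilon}$, and we do not claim that this is optimal.

| Unlabeled data | Optimal risk | Parameter governing the labels |
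|---|---|---|
| Curated | $\eta=0$ | $\mathrm{VC}_N$ [6] |
| Curated | $\eta\ge64\varepsilon$ | MD, by (1) and (3) |
| Uncurated, $\alpha\le1-16\varepsilon$ | any $\eta$ | MD, by (1) and (2) |
| None | any $\eta$ | The dimension of [8] |

*Table 1: Label complexity of reaching $\mathrm{OPT}+\varepsilon$. The parameter $\mathrm{VC}_N$ is defined like RS, using only pairs of the form $(x,+1),(x,-1)$.*

## 4 Examples

We first identify MD for standard parametric classes. We then show why a new parameter is needed in general.

### 4.1 Classes with uniform convergence

The usual analysis of supervised adversarial training assumes that the sets $I_h$ have finite VC dimension. This holds for finite classes. By quantifier elimination, it also holds for ReLU networks of a fixed architecture under $\ell_\infty$ or $\ell_2$ perturbations.

**Theorem 2.** *Suppose $\{I_h:h\in\mathcal H\}$ has VC dimension at most $D$, where $1\le D<\infty$. Then $\mathrm{MD}=\mathrm{RS}$. Moreover, the label bound (1) is attained with*
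$$m\le C\,\frac{D}{\alpha\varepsilon}\log\frac1{\alpha\varepsilon}$$
*unlabeled examples.*

**Conclusion.** The number $\alpha m$ of relevant unlabeled examples is $\tilde O(D/\varepsilon)$. This is the classical bound on the number of *labeled* examples for adversarial training in the realizable case. For these classes, the dependence on $D$ can be moved entirely to uncurated data, with no loss in the risk guarantee.

### 4.2 A finite sample is weaker than a known distribution

**Theorem 3.** *Let $\mathcal X=\mathbb Q$, $\mathcal Z=\mathbb R$ and $N(x)=[x-1,x+1]$, with $\varepsilon,\eta,\alpha$ as in Theorem 1.*

*(a) For every $k\ge2$ there is a class with $\mathrm{RS}\le1$, $\mathrm{MD}\ge k$, and VC dimension at most $k+1$. It can be learned from $O(k(\eta+\varepsilon)/\varepsilon^2)$ labels with no unlabeled data. If $Q$ is known exactly, $O\big(\frac{\eta+\varepsilon}{\varepsilon^2}\log^2\frac1{\alpha\varepsilon}\big)$ labels suffice.*

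*(b) For every $m_0$ and $\varepsilon$, this class has a finite subclass with $\mathrm{MD}\le1$ on which learners using at most $m_0$ unlabeled examples obey (2) and (3) with $k$ in place of MD.*

*(c) For every $n_0$ there is a finite class with $\mathrm{MD}\le1$ on which every supervised learner using $n_0$ labels has expected adversarial risk at least $1/4$ for some $P$ with $\mathrm{OPT}=0$.*

**Analysis.** In (a), fix $\varepsilon$ and $\eta\ge64\varepsilon$. Knowing the marginal reduces the number of labels from order $k$ to a constant. Yet no finite number of unlabeled examples, even perfectly curated ones, saves more than a constant factor.

By (b), the unlabeled sample needed to attain (1) cannot be bounded by any function of the VC dimension or of the supervised sample complexity. This differs from the curated realizable case, where the supervised sample size is enough [6]. By (c), uncurated data can nevertheless save an unbounded factor in labels.

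**Conclusion.** Every finite subclass in (a) has $\mathrm{MD}\le1$, by Theorem 2. Hence no parameter that equals its supremum over finite subclasses, as the dimensions of finite character in [27] do, can replace MD in Theorem 1. This explains why Definition 2 quantifies over all widths.

## 5 Conclusion

For binary classes, we determined how many labels adversarial robustness requires when the unlabeled data is uncurated, up to a squared logarithm. The same parameter governs curated data when no hypothesis is perfectly robust. The exact dependence on $\varepsilon$ in that case remains open, as do the optimal unlabeled sample size and the existence of efficient algorithms.

## Overview

Appendix A proves the upper bound of Theorem 1, and Appendix B proves its lower bounds. Appendices C and D prove Theorems 2 and 3.

## A Proof of Theorem 1: Upper Bound

### A.1 Preliminaries

A class of partial binary functions shatters a set if every total labeling of that set is the restriction of some member.

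**Lemma 1** ([20, 21]). *Suppose a class of partial binary functions shatters no set of size greater than $k$. Then there is a rule mapping labeled samples to total functions with the following property. For any distribution on labeled points consistent with one member of the class, the rule's expected error after $b$ independent examples is at most $k/(b+1)$.*

The next lemma is the standard consequence of Bernstein's inequality and a union bound.

**Lemma 2.** *Fix a list of $R$ classifiers whose smallest adversarial risk is $\ell$. With probability $1-\delta$, the empirical minimizer on $n$ examples has risk at most $\ell+C(\sqrt{\ell t/n}+t/n)$, where $t=\ln(2R/\delta)$. Its expected risk satisfies the same bound with $t=\ln(2R)$.*

### A.2 Main Proof

Assume $\mathrm{MD}<\infty$. Put $k=\mathrm{MD}+1$ and fix $w$ such that no $(k,w)$-mesh exists.

Lemmas 3 and 4 show that among any $k$ shattered groups of examples, one group is fitted by a classifier with a short description. Lemma 5 is a statement about independent sets in graphs. Lemma 6 applies it to a graph whose edges record the absence of a short description.

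A *context* is a $k\times w$ array of examples with one position left blank. We write $W^{-p}$ for $W$ with position $p$ blank. For $\phi:\mathcal Z\to[-1,1]$, define the robust margin
$$\operatorname{mar}(\phi,(x,y))=\inf_{z\in N(x)}y\,\phi(z).$$

**Lemma 3.** *One can assign a function $\phi_\kappa:\mathcal Z\to[-1,1]$ to each context $\kappa$ so that every shattered array $W$ satisfies*
$$\frac1{kw}\sum_p\operatorname{mar}(\phi_{W^{-p}},W_p)\ge\frac1w.$$

*Proof.* We first find numbers $t(W,p)\in[-1,1]$, one for each slot of each shattered array, such that:

1. $t(W,p)+t(W',p)\le0$ for adjacent slots;
2. $\frac1{kw}\sum_pt(W,p)\ge1/w$ for every $W$.

Each constraint is closed and involves finitely many variables. By compactness, it is enough to treat a finite set of arrays.

Take a distribution with rational weights on this set and view it as a multiset. Its adjacency graph is bipartite, with sides given by the label of the entry. The multiset is not a mesh, so by König's theorem a maximum independent set contains more than a fraction $\frac12(1+1/w)$ of the slots. Copies of a slot have the same neighbors and are not adjacent to each other, so this set contains all copies of a slot or none.

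Set $t=1$ on the independent set and $t=-1$ elsewhere. Then condition 1 holds, and condition 2 holds on average over $W$. The vectors satisfying condition 1 form a compact convex set, and rational distributions are dense. The minimax theorem therefore gives one $t$ satisfying both conditions.

Now let $\kappa$ have its blank at $p$. Define $\phi_\kappa(z)$ as the supremum of $t(W,p)$ over shattered completions $W$ of $\kappa$ such that $W_p=(x,+1)$ and $z\in N(x)$. The empty supremum is $-1$.

A positive entry $W_p$ then has margin at least $t(W,p)$. For a negative entry $W'_p=(x',-1)$ and $z\in N(x')$, every slot in the supremum is adjacent to $(W',p)$. Hence $\phi_\kappa(z)\le-t(W',p)$, and the margin is at least $t(W',p)$. Condition 2 finishes the proof. ∎

These functions are fixed before any data is seen. Given unlabeled points $x_1,\dots,x_m$, let $\mu$ be the law of $(x_i,y)$ for a uniform index $i$ and a uniform sign $y$. Let $V$ be its support, and put $r=\lceil4w^2\ln(2m)\rceil$.

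A *basic classifier* has the form $\operatorname{sign}(\phi_{\kappa_1}+\dots+\phi_{\kappa_r})$, where the contexts have entries in $V$ and $\operatorname{sign}0=1$. Nonempty sets $S_1,\dots,S_k\subseteq V$ are *jointly shattered* if, for every $\sigma\in\{\pm1\}^k$, some $I_h$ with $h\in\mathcal H$ contains all examples of $S_j$ with label $\sigma_j$, for all $j$.

**Lemma 4.** *If $S_1,\dots,S_k$ are jointly shattered, then $S_j\subseteq I_f$ for some $j$ and some basic classifier $f$.*

*Proof.* Suppose each $S_j$ carries a distribution under which every context over $V$ has expected margin less than $1/w$. Fill an array with independent entries, drawing row $j$ from the $j$-th distribution. The array is always shattered. Each entry is independent of its context, so the expected average margin is less than $1/w$. This contradicts Lemma 3.

Thus some $S_j$ carries no such distribution. By the minimax theorem, there is a distribution on contexts with expected margin at least $1/w$ on every $v\in S_j$. Draw $r$ contexts from it. By Hoeffding's inequality, the probability that the sum of margins is nonpositive for some $v\in S_j$ is at most $2m\,e^{-r/(2w^2)}<1$. When all these sums are positive, the resulting basic classifier is robustly correct on $S_j$. ∎

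A family of independent sets in a graph *shatters* $k$ edges if every choice of one endpoint per edge is contained in some member.

**Lemma 5.** *For $k\ge1$ and $0<\gamma\le1/2$ there is $L\le\exp(Ck\log^2(1/\gamma))$ with the following property. Let $\nu$ be a distribution on the vertices of a finite graph, and let $\mathcal I$ be a family of independent sets that shatters no $k$ edges. Then there is a random independent set $S$ such that*
$$\Pr[\nu(I\setminus S)\le\gamma]\ge1/L\qquad\text{for every }I\in\mathcal I.$$

*Proof.* Delete the vertices of mass zero. Set aside the isolated vertices, which will be added to $S$ at the end. If any vertices remain, renormalize $\nu$ on them.

*A potential.* For positive vertex weights $u$, define
$$\Phi(u)=\min\Big\{\sum_v\nu(v)u(v)e^{s_v}:\ s_v+s_{v'}\ge0\text{ for every edge }vv'\Big\}.$$
Every vertex has a neighbor, so the feasible sublevel sets are compact and the minimum is attained. The constraints are linear, so at the minimizer there are multipliers $\lambda_a\ge0$, indexed by the edges $a$, with
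$$\nu(v)u(v)e^{s_v}=\sum_{a\ni v}\lambda_a.$$
Summing over $v$ gives $\Phi(u)=2\sum_a\lambda_a$. Let $q_v$ be the distribution on the edges at $v$ that is proportional to $\lambda$.

Suppose one endpoint of each edge is declared its loser. Let $\ell(v)$ be the $q_v$-probability that $v$ loses. Then
$$\sum_v\nu(v)u(v)e^{s_v}\ell(v)=\sum_a\lambda_a=\Phi(u)/2.$$
Define new weights $u'(v)=u(v)(1-\ell(v)/2)$. Reusing the same $s$ shows that
$$\Phi(u')\le\tfrac34\Phi(u).\tag{4}$$

*The construction.* Each $I\in\mathcal I$ defines a partial binary function on edges, which names the endpoint in $I$ as the winner when there is one. Lemma 1 applies to this class.

Start from $u=1$ and run $T=\lceil32\ln(1/\gamma)\rceil$ rounds of the following steps.

1. Compute the distributions $q_v$ for the current weights.
2. Draw $8k$ independent pairs $(v,a)$ with $v\sim\nu$ and $a\sim q_v$, and label $a$ with winner $v$.
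3. Apply the rule of Lemma 1 to choose a winner on every edge. On an inconsistent sample, choose arbitrarily.
4. Replace $u$ by $u'$.

Finally, let $s$ be the minimizer for the last weights, and put $S=\{v:s_v<0\}$. This set is independent. Since $\Phi(1)\le1$, inequality (4) gives
$$\sum_{v\notin S}\nu(v)u(v)\le(3/4)^T.\tag{5}$$

*The success probability.* Fix $I\in\mathcal I$. We may assume $\nu(I)>\gamma$. Put
$$\Psi(u)=\sum_{v\in I}\frac{\nu(v)}{u(v)},\qquad \nu_I(v)=\frac{\nu(v)}{u(v)\Psi(u)}\quad(v\in I).$$
Call a round *good* if $\sum_v\nu_I(v)\ell(v)\le1/4$. Since $1/(1-\ell/2)\le1+\ell$ on $[0,1]$, a good round multiplies $\Psi$ by at most $5/4$.

If the vertices in step 2 were drawn from $\nu_I$, then Lemma 1 and Markov's inequality would make the round good with probability at least $1/2$. We always have $2^{-T}\le u\le1$, so $\Psi(u)>\gamma$ and $\nu\ge\gamma2^{-T}\nu_I$ pointwise. Hence, conditionally on the past, the actual round is good with probability at least $\frac12(\gamma2^{-T})^{8k}$.

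All rounds are therefore good with probability at least $1/L$, where $L=(2(2^T/\gamma)^{8k})^T$. On that event, Cauchy–Schwarz and (5) give
$$\nu(I\setminus S)^2\le\Psi(u)\sum_{v\notin S}\nu(v)u(v)\le(15/16)^T\le\gamma^2.\qquad∎$$

Let $K=\lceil(4L/\gamma)^2\rceil$. The *pool* $\mathcal F$ consists of all classifiers
$$\max_{a\le a_0}\ \min_{b\le b_0}f_{ab},\qquad 0\le a_0,b_0\le2^K,$$
in which every $f_{ab}$ is basic. The empty maximum is $-1$ and the empty minimum is $+1$.

**Lemma 6.** *For every unlabeled sample there is a distribution on $\mathcal F$ such that*
$$\Pr_f[\mu(I_h\setminus I_f)\le2\gamma]\ge\frac1{2L}\qquad\text{for every }h\in\mathcal H.$$

*Proof.* The pool is finite, and there are finitely many traces $I_h\cap V$. By the minimax theorem, it suffices to fix a distribution $\pi$ on traces and find one $f\in\mathcal F$ that works for $\pi$-mass at least $1/(2L)$.

*Reduction to $K$ traces.* Let $\psi$ equal $1$ on $[0,\gamma]$ and $0$ on $[2\gamma,\infty)$, and let it be linear in between. Draw $I_1,\dots,I_K$ independently from $\pi$. Symmetrization and contraction, with independent random signs $\xi_l$, give
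$$\mathbb E\max_{S\subseteq V}\Big[\frac1K\sum_l\psi(\mu(I_l\setminus S))-\mathbb E_{I\sim\pi}\psi(\mu(I\setminus S))\Big]\le\frac2\gamma\,\mathbb E\max_S\frac1K\sum_l\xi_l\,\mu(I_l\setminus S).$$
The right side is at most
$$\frac2\gamma\sum_v\mu(v)\,\mathbb E\Big|\frac1K\sum_l\xi_l\mathbf 1[v\in I_l]\Big|\le\frac2{\gamma\sqrt K}\le\frac1{2L}.$$
Fix $I_1,\dots,I_K$ for which the maximum on the left is at most $1/(2L)$.

*The graph.* Partition $V$ into cells according to the label and to membership in $I_1,\dots,I_K$. There are at most $2^K$ cells of each label. Join a positive cell $A$ to a negative cell $B$ if no basic classifier is robustly correct on $A\cup B$.

Each $I_l$ is a union of cells and is independent in this graph. Indeed, if $A,B\subseteq I_l$, then $k$ copies of $A\cup B$ are jointly shattered, and Lemma 4 shows that $A$ and $B$ are not joined.

The sets $I_l$ also shatter no $k$ edges $A_jB_j$. Otherwise the sets $A_j\cup B_j$ would be jointly shattered, and Lemma 4 would show that one of these pairs is not an edge.

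By Lemma 5 and averaging, some independent union of cells $S$ satisfies $\mu(I_l\setminus S)\le\gamma$ for at least $K/L$ indices $l$. By the choice of the traces,
$$\pi\{I:\mu(I\setminus S)\le2\gamma\}\ge\frac1{2L}.$$

*The classifier.* For each positive cell $A$ and negative cell $B$ in $S$, choose a basic $f_{AB}$ that is robustly correct on both. Put $f=\max_A\min_Bf_{AB}$. On a perturbation of an example in $A$, the inner minimum for that $A$ equals $+1$. On a perturbation of an example in $B$, every inner minimum equals $-1$. Thus $S\subseteq I_f$. ∎

**Proof of (1).** Fix $\delta\in(0,1)$ and put $\gamma=\alpha\varepsilon/64$. Stage 1 draws $R=\lceil2L\ln(3/\delta)\rceil$ classifiers from the distribution of Lemma 6.

Fix $h^*\in\mathcal H$ with risk at most $\mathrm{OPT}+\varepsilon/4$, and define
$$E_f=\{x:(x,y)\in I_{h^*}\setminus I_f\text{ for some }y\}.$$
With probability at least $1-\delta/3$, the list contains an $f$ with $\mu(I_{h^*}\setminus I_f)\le2\gamma$. For this $f$, at most $4\gamma m$ sample points lie in $E_f$.

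We next show that this property generalizes to $Q$. Put $s=4^Krkw$. A member of the pool is described by $a_0$, $b_0$ and at most $4^Kr$ contexts. Each context is described by its blank position and by a sample index and a label for each other position. Thus a description refers to at most $s$ sample indices, and there are at most $(16m)^s$ descriptions. Since $s$ grows logarithmically in $m$, we can choose $m$, independently of $P$ and $Q$, so that
$$m\ge2s,\qquad\gamma m\ge s\ln(16m)+\ln(3/\delta).$$

Fix a description and condition on the points to which it refers. This determines $f$, and at least $m/2$ independent points remain. If $Q(E_f)>16\gamma$, the Chernoff bound shows that at most $4\gamma m$ of them fall in $E_f$ with probability at most $e^{-\gamma m}$. By a union bound, with probability at least $1-\delta/3$ this happens for no description.

On both events, the list contains an $f$ with
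$$\mathcal L_{adv}(f)\le\mathcal L_{adv}(h^*)+P_X(E_f)\le\mathrm{OPT}+\frac\varepsilon4+\frac{16\gamma}{\alpha}=\mathrm{OPT}+\frac\varepsilon2.$$
The list is independent of the labeled sample. By Lemma 2, Stage 2 returns a classifier of risk at most $\mathrm{OPT}+\varepsilon$, with overall probability at least $1-\delta$, provided that
$$n\ge C\,\frac{\eta+\varepsilon}{\varepsilon^2}\Big(k\log^2\frac1{\alpha\varepsilon}+\log\frac1\delta\Big).$$
Applying this with accuracy $\varepsilon/2$ and $\delta=\varepsilon/2$ proves (1). ∎

## B Proof of Theorem 1: Lower Bounds

We prove the following statement. If $k\ge2$ and a $(k,w)$-mesh exists with
$$w>(n+m+3)/\varepsilon,\tag{6}$$
then a successful learner with sample sizes $n,m$ obeys (2) and (3) with $k$ in place of MD. The theorem follows from Definition 2, including when $\mathrm{MD}=\infty$.

**The distributions.** Fix the matching of the mesh and draw a member $W$ uniformly. Let $(x_0,y_0)$ be the first entry of row $k$. Call the positions in the other rows *active*. Draw independent signs $\sigma_1,\dots,\sigma_{k-1}$ from a prior specified below.

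To generate a data point, pick a uniform active position. Say that it lies in row $j$ and holds $(x,g)$.

- Under $P$, output $(x,y)$ with probability $\lambda_{\sigma_j}(g,y)$, for $y=\pm1$. Otherwise output $(x_0,y_0)$.
- Under $Q$, output $x$ with probability $q(g)$. Otherwise output $x_0$.

The numbers $\lambda$ and $q$ are chosen below. Note that $Q$ does not depend on $\sigma$.

**Reduction to testing.** Compare the output $\hat f$ with a hypothesis witnessing that $W$ is shattered for the signs $(\sigma_1,\dots,\sigma_{k-1},y_0)$. The excess risk is at least the average, over active positions $p$, of
$$\Delta(W,p)=\lambda_{\sigma_j}(\sigma_j,\sigma_j)\mathbf 1[g=\sigma_j]-\sum_y\lambda_{\sigma_j}(g,y)\mathbf 1[(x,y)\in I_{\hat f}]\ \in[-1,1].$$

Take matched active slots $(W,p)$ and $(W',p)$, and a common perturbation $z$ of their entries. Run the learner on both arrays with the same signs, positions and random coins. The two runs coincide unless $p$ is drawn, which has probability at most $(n+m)/w$.

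Let $s=\hat f(z)$ in the first run. This classifier can be robustly correct at either entry only with label $s$. Hence
$$\mathbb E[\Delta(W,p)+\Delta(W',p)]\ge\mathbb E\,\rho(\sigma_j,s)-\frac{n+m}w,$$
where
$$\rho(\sigma,s)=\lambda_\sigma(\sigma,\sigma)-\lambda_\sigma(+,s)-\lambda_\sigma(-,s).$$

At most a $2/w$ fraction of the active slots are unmatched. If $\mathbb E\rho\ge4\varepsilon$ for every matched pair, the expected excess risk is therefore at least $2\varepsilon-(n+m+3)/w$. By (6) this exceeds $\varepsilon$, so the learner fails on some pair $(P,Q)$.

It remains to arrange that $\mathbb E\rho\ge4\varepsilon$. Let $\tau$ be the largest total variation distance between the laws of the data under $\sigma_j=+$ and $\sigma_j=-$, with the array and the other signs fixed.

**Uncurated data.** Use the uniform prior. For $\theta,b\in(0,1]$ with $\theta b=16\varepsilon$, set
$$\lambda_\sigma(g,y)=\mathbf 1[y=g]\,\frac{\theta(1+b\sigma g)}2,\qquad q=\frac{\alpha\theta(1+b)}2.$$
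At each position we have $\alpha\lambda_\sigma(g,g)\le q$. We also have $\alpha(1-\lambda_\sigma(g,g))\le1-q$, because $\alpha(1+\theta b)\le1$. Thus $\alpha P_X\le Q$, as Definition 1 requires. Moreover $\mathrm{OPT}\le\theta(1-b)/2$.

Here $\rho(\sigma,s)=16\varepsilon\,\mathbf 1[s\ne\sigma]$, so $\mathbb E\rho\ge4\varepsilon$ whenever $\tau\le1/2$. We use two choices of parameters.

- Take $b=1$ and $\theta=16\varepsilon$. Then $\mathrm{OPT}=0$ and $\tau\le n\theta/(k-1)$. The learner fails if $n\le(k-1)/(32\varepsilon)$.
- If $\eta\ge32\varepsilon$, take $\theta=\eta$ and $b=16\varepsilon/\eta\le1/2$. The two output probabilities lie in $[\theta/4,3\theta/4]$ and differ by $\theta b$. Each labeled draw therefore contributes at most $16\theta b^2/(k-1)$ to the KL divergence. By Pinsker's inequality, the learner fails if $n\le(k-1)\eta/(2^{13}\varepsilon^2)$.

Together these prove (2).

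**Curated data.** Let $\theta=32\varepsilon$, $q(+)=\theta$ and $q(-)=2\theta$. Set
$$\lambda_+(g,y)=q(g)\mathbf 1[y=+],\qquad\lambda_-(g,y)=q(g)\mathbf 1[y=g].$$
Then $Q=P_X$, which is allowed for every $\alpha$, and $\mathrm{OPT}\le2\theta\le\eta$. We have
$$\rho(+,+)=-2\theta,\qquad\rho(+,-)=\rho(-,+)=\theta,\qquad\rho(-,-)=0.$$
Give $\sigma_j=+$ prior probability $1/4$, and write $a_\pm=\Pr[s=+\mid\sigma_j=\pm]$. Then
$$\mathbb E\rho=\frac\theta4\big(1-3(a_+-a_-)\big)\ge\frac\theta4(1-3\tau).$$
Since $\tau\le2n\theta/(k-1)$, this is at least $4\varepsilon$ when $n\le(k-1)/(384\varepsilon)$. This proves (3). ∎

## C Proof of Theorem 2

We use the following form of the net theorem [28]. Consider a set system of VC dimension at most $D$, a fixed target set, and $C D\gamma^{-1}\log(1/\gamma)$ independent points. Among members agreeing with the target on these points, the largest probability of disagreement has expectation at most $\gamma$.

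**The two dimensions agree.** Suppose $(k,w)$-meshes exist for all $w$. We show that $\mathrm{RS}\ge k$.

Say that a tuple $(h_\sigma)_{\sigma\in\{\pm1\}^k}$ of hypotheses *fits* $(x,y)$ in row $j$ if $(x,y)\in I_{h_\sigma}$ whenever $\sigma_j=y$. An array is shattered exactly when some tuple fits all of its entries. By Sauer's lemma, the sets of fitted row–example pairs have polynomial growth, and hence finite VC dimension.

Draw a sequence $J$ of $b$ uniform positions. For each array $W$ of the mesh, choose a tuple fitting the entries at $J$, as a function of $J$ and those entries alone. By the net theorem, we can take $b$ independent of $w$ so that the expected fraction of entries of $W$ not fitted is at most $1/(4k)$.

Call a slot $(W,p)$ *good* if $p\notin J$, the slot is matched to some $(W',p)$, and both entries are fitted by the tuples of their arrays. The expected fraction of slots that are not good is at most
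$$\frac b{kw}+\frac1w+\frac1{2k}.$$
For large $w$ this is less than $1/k$. Thus, for some $J$, some array has fewer than $w$ such slots, and so it has a good slot in every row.

At a good slot, $W$ and $W'$ agree on $J$ and therefore have the same tuple. That tuple robustly shatters the $k$ conflicting pairs $(W_p,W'_p)$, one from each row. Hence $\mathrm{MD}=\mathrm{RS}$.

**The unlabeled sample size.** Put $k=\mathrm{RS}+1$ and $\gamma=c\alpha\varepsilon$. Attach independent uniform labels to the unlabeled points, and let $\tilde Q$ be the resulting distribution. Then $P\le(2/\alpha)\tilde Q$. We use two batches of size $m'=\lceil CD\gamma^{-1}\log(1/\gamma)\rceil$.

Let $\mathcal H'$ contain one hypothesis for each trace of the sets $I_h$ on the first batch. Sauer's lemma gives $\log|\mathcal H'|=O(D\log(1/\gamma))$. Fix $h^*$ with risk at most $\mathrm{OPT}+\varepsilon/4$, and let $h'\in\mathcal H'$ have the same trace. By the net theorem, $\mathbb E\,\tilde Q(I_{h^*}\setminus I_{h'})\le\gamma$.

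Partition all examples into finitely many cells according to the label and to membership in $I_h$ for $h\in\mathcal H'$. Join two cells if they contain conflicting examples. The sets $I_h$ are independent in this graph and shatter no $k$ edges. Every independent union of cells is contained in some $I_f$.

An *assignment* maps each $h\in\mathcal H'$ to an independent set $S_h$, using at most $R=\lceil L\ln(1/\gamma)\rceil$ distinct sets. Given any distribution $\nu$ on cells, draw $R$ sets from Lemma 5 and assign to each $h$ the best one. This gives $\mathbb E\,\nu(I_h\setminus S_h)\le2\gamma$. By the minimax theorem, for every distribution $\pi$ on $\mathcal H'$ there is a random assignment such that
$$\sum_h\pi(h)\Pr[v\in I_h\setminus S_h]\le2\gamma\qquad\text{for every example }v.\tag{7}$$

Process the second batch $v_1,\dots,v_{m'}$ in order, starting with weight $1$ on each $h\in\mathcal H'$. At time $t$, take the random assignment in (7) for the normalized current weights. Put $\ell_t(h)=\Pr[v_t\in I_h\setminus S_h]$, where the probability is over the assignment. Multiply the weight of $h$ by $1+\ell_t(h)$.

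The total weight grows by a factor of at most $1+2\gamma$ per step. Since $1+\ell\ge2^\ell$ on $[0,1]$,
$$\sum_t\ell_t(h')\le\log_2|\mathcal H'|+3\gamma m'.$$

Choose a uniform time $t$ and draw an assignment from the distribution used at that time. That distribution is independent of $v_t$, so $\mathbb E\,\tilde Q(I_{h'}\setminus S_{h'})=O(\gamma)$. The assignment thus yields a list of at most $R$ classifiers whose smallest risk has expectation at most $\mathrm{OPT}+\varepsilon/4+O(\gamma/\alpha)$. For small $c$, this is at most $\mathrm{OPT}+\varepsilon/2$. Lemma 2 and Jensen's inequality complete the proof. ∎

## D Proof of Theorem 3

A *pseudo-cube* of dimension $d$ is a finite nonempty set of words of length $d$ in which every word has, for each coordinate, another word differing from it exactly there. We use the theorem of Brukhim et al. [19] that pseudo-cubes of Natarajan dimension one exist in every dimension. Natarajan dimension one means that no projection onto two coordinates contains a set $\{a,a'\}\times\{b,b'\}$ with $a\ne a'$ and $b\ne b'$.

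**The arrays.** Fix $k$ and $w$, and take such a pseudo-cube of dimension $kw^3$. Merge its coordinates into $kw$ groups of size $w^2$, indexed by the positions of a $k\times w$ array. No two merged coordinates contain a $2\times2$ product, since distinct merged symbols differ in some original coordinate.

A *line* in direction $p$ is a maximal set of words agreeing outside $p$. Every line has more than $w^2$ members, with distinct symbols at $p$. Give each position–symbol pair an independent uniform sign $g(p,a)$, and match opposite signs within each line. A line of size $\ell$ leaves at most $\sqrt\ell\le\ell/w$ members unmatched in expectation. We can therefore fix signs for which at most a $1/w$ fraction of all word–position pairs are unmatched.

Give every width $w$ and position $p$ its own center $z\in10\mathbb Z$. Give the symbols at that position distinct rational points $x(p,a)\in[z-1,z+1]$. Each word becomes an array with entries $(x(p,a),g(p,a))$. Entries with the same center and opposite labels conflict, while entries with different centers do not. The arrays of width $w$ thus form a $(k,w)$-mesh for any class that shatters them.

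**The class.** For $\sigma\in\{\pm1\}^k$, let $f_\sigma$ equal $\sigma_j$ on $[z-2,z+2]$ for every center $z$ of row $j$, and $+1$ elsewhere. For an array $W$ of any width, let $I(W,\sigma)$ be the set of entries whose label equals the sign of their row.

Choose pairwise disjoint countable dense sets $Z_{W,\sigma}\subset\mathbb R$. Obtain $h_{W,\sigma}$ from $f_\sigma$ by reversing the sign on
$$Z_{W,\sigma}\setminus\bigcup_{(x,y)\in I(W,\sigma)}N(x).$$
The use of private points to destroy robustness is borrowed from [7]. Let $\mathcal H$ consist of all the $h_{W,\sigma}$.

If $x$ is not the point of an entry in $I(W,\sigma)$, then $N(x)$ contains an open interval that avoids the union above and on which $f_\sigma$ is constant. The classifier $h_{W,\sigma}$ takes both values there. Consequently
$$I_{h_{W,\sigma}}=I(W,\sigma)\subseteq I_{f_\sigma}.\tag{8}$$

**Part (a).** By (8), all the arrays are shattered, so $\mathrm{MD}\ge k$.

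On any $s$ points, at most $s$ hypotheses differ from their underlying $f_\sigma$. The class therefore has at most $2^k+s$ patterns on these points. This is less than $2^s$ for $s=k+2$, so the VC dimension is at most $k+1$.

Suppose two conflicting pairs were robustly shattered. By (8), all four examples are entries, and each pair has a single center. Some $I_h$ contains both $v_1^+$ and $v_2^-$. Each $I_h$ has at most one entry per center, so the two centers are different positions of the same width. The four witnessing arrays then give a $2\times2$ product on these positions, which is impossible. Thus $\mathrm{RS}\le1$.

By (8), one of the $2^k$ classifiers $f_\sigma$ has risk at most OPT. Lemma 2 gives the supervised bound.

If $Q$ is known, put $\gamma=c\alpha\varepsilon$ and define $\tilde Q$ as in Appendix C. Take a finite set of examples of $\tilde Q$-mass at least $1-\gamma$, and apply Lemma 5 to its conflict graph, in which no two edges are shattered. Draw $\lceil L\ln(1/\gamma)\rceil$ independent sets and extend each to a classifier. For any fixed $h$, the best of these classifiers misses an expected $\tilde Q$-mass of at most $3\gamma$ from $I_h$. Since $P\le(2/\alpha)\tilde Q$, Lemma 2 gives the stated bound.

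**Part (b).** Keep only the hypotheses of a single width $w>(k/\varepsilon^2+m_0+3)/\varepsilon$. This class is finite, so Theorem 2 gives $\mathrm{MD}=\mathrm{RS}\le1$. It has a $(k,w)$-mesh satisfying (6) for all $n\le k/\varepsilon^2$ and $m\le m_0$. Appendix B therefore applies.

**Part (c).** Take $k=1$ and a single width $w$. Let $h_W$ equal $g$ on $N(x)$ for each entry $(x,g)$ of $W$. Elsewhere, let it be $+1$ on the rationals and $-1$ on the irrationals. Then $I_{h_W}$ is exactly the set of entries of $W$. The argument of part (a) and Theorem 2 give $\mathrm{MD}=\mathrm{RS}\le1$.

Draw $W$ uniformly and let $P$ be uniform on its entries, so that $\mathrm{OPT}=0$. For two matched slots, coupled runs of a supervised learner coincide unless their position is sampled. When they coincide, the output errs on at least one of the two conflicting entries. The expected risk is thus at least $\frac12(1-1/w)(1-n_0/w)$, which is at least $1/4$ for large $w$. ∎
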